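# Time-Step Error of the Eigenvalue Distribution Computed with a Symmetric Product Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time method for the density of states uses only traces of powers of a product formula, but its time-step error is usually estimated from the error in the wave function. We analyze the error in the spectrum directly. For the symmetric second-order formula, with any number of terms and any step $\tau$, we bound the error in the trace by the square of the first-order commutators, with an optimal constant. For two terms, $H=A+B$, and a step below the Nyquist limit, either one of the two double commutators alone bounds the error in every eigenvalue. No spectral gap is needed. Two further results hold for two terms if $\tau$ times the sum of their spectral widths is less than $\pi$. First, the Zolotarev distance between the exact and computed distributions equals $\tau^2\,\mathrm{Tr}\,[A,B]^\dagger[A,B]/24$ up to explicit factors that tend to one with $\tau$. Second, dividing the step by $q>1$ improves the spectrum of all such $D\times D$ pairs, in the sense of majorization, if and only if $q$ is an integer or $q\ge D-1$.

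## I. INTRODUCTION

The eigenvalue distribution of a large sparse Hamiltonian $H$ can be obtained by propagating a few random states and Fourier transforming their autocorrelation [1]. Hams and De Raedt [2] gave an exact formula for the statistical error of this method and showed that it decreases with the dimension $D$. For very large matrices the systematic error, caused by replacing $e^{-i\tau H}$ by a product formula $\widetilde U(\tau)$, therefore becomes the important one.

In Ref. [2] the error in the eigenvalues is deduced from a bound on $\widetilde U(\tau)-e^{-i\tau H}$. For $H=A+B$ the standard bound is [3,4]

$$
\big\|e^{-i\tau B/2}e^{-i\tau A}e^{-i\tau B/2}-e^{-i\tau H}\big\|\le \frac{\tau^3}{12}\|[A,[A,B]]\|+\frac{\tau^3}{24}\|[B,[B,A]]\| . \tag{1}
$$

Later work refines such bounds, for instance for random input states [5] or by taking the ordering of the terms into account [6]. Bounds of this type include the rotation of the eigenvectors, to which a trace is insensitive.

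To leading order in $\tau$ the effect of discarding this rotation is well known. A change of basis reduces the error in the Hamiltonian to $\tau^2[B,[A,B]]/24$. This observation underlies the Takahashi–Imada correction [7] and processed integrators [8]. Eigenvalue errors have also been studied for phase estimation [9–11], where the rigorous perturbative estimates [9,10] have remainders that grow as the spectral gap closes. They say little about the dense interior of a large spectrum.

In this paper we ask what controls the error in the *whole spectrum* at a *finite* time step, and whether a smaller step always gives a better spectrum. Our bounds contain no gap, no higher commutator and no unspecified remainder. In imaginary time the second question is settled by Araki's inequality [12]: for two terms, every reduction of the step helps. In real time the answer turns out to depend on the ratio of the two steps.

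Section II contains the notation and an identity on which the error bounds rest. In Section III we bound the error in the trace, for any number of terms and any step. Sections IV and V treat two terms and steps that are restricted as specified there. The former gives bounds on the eigenvalues and their distribution, and the latter compares two time steps. Examples are presented in Section VI and conclusions in Section VII. The longer proofs are in the Appendices.

## II. THEORY

Let $H=H_1+\dots+H_r$ be a sum of Hermitian $D\times D$ matrices, let $\tau>0$, and put

$$
\widetilde U(\tau)=e^{-i\tau H_1/2}\cdots e^{-i\tau H_{r-1}/2}\,e^{-i\tau H_r}\,e^{-i\tau H_{r-1}/2}\cdots e^{-i\tau H_1/2}. \tag{2}
$$

The spin algorithm of Ref. [2] has $r=3$. For $r=2$ we write $H_1=B$ and $H_2=A$. In that case $\widetilde U(\tau)$ has the same eigenvalues as $e^{-i\tau A}e^{-i\tau B}$, and these do not change if $A$ and $B$ are interchanged.

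We write $\|X\|$ for the operator norm and $\|X\|_E=(\mathrm{Tr}\,X^\dagger X)^{1/2}$ for the Euclidean norm. The width $W_X$ of a Hermitian matrix is its largest minus its smallest eigenvalue. The eigenvalues of $H$ are $E_1\le\dots\le E_D$, and $W=W_H$. We use $\operatorname{sinc}x=x^{-1}\sin x$.

### A. The computed eigenvalues

A vector $x$ is majorized by $\lambda$, written $x\prec\lambda$, if it lies in the convex hull of the permutations of $\lambda$. Equivalently, $\sum_n f(x_n)\le\sum_n f(\lambda_n)$ for every convex $f$. The next lemma is a form of known results on products of unitary matrices [13–15]. We include its short proof.

**Lemma 1.** *Let $U(s)$, $0\le s\le1$, be a continuous, piecewise analytic path of unitary matrices with $U(0)=1$ and $iU'U^\dagger=\tau K(s)$. If the eigenvalues of each $K(s)$ are majorized by $\lambda$, then $U(1)$ has eigenvalues $e^{-i\tau x_n}$ with $x\prec\lambda$.*

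*Proof.* On each piece the eigenvalues $e^{-i\tau x_n(s)}$ and orthonormal eigenvectors $v_n(s)$ can be chosen analytic [16]. We take $x(s)$ continuous with $x(0)=0$. Then $x_n'=\langle v_n|Kv_n\rangle$. The diagonal of a Hermitian matrix is majorized by its eigenvalues, so $x'(s)\prec\lambda$. By convexity $x(1)=\int_0^1x'\,ds\prec\lambda$. ∎

For $U(s)=e^{-i\tau sA}e^{-i\tau sB}$ we have $K(s)=e^{-i\tau sA}He^{i\tau sA}$, so we may take $\lambda=E$. Suppose that

$$
\tau W<2\pi . \tag{3}
$$

For a centered spectrum this is the Nyquist condition used in Ref. [2]. Then $\widetilde U(\tau)=e^{-i\tau\widetilde H(\tau)}$ for a unique Hermitian $\widetilde H(\tau)$ with spectrum in $[E_1,E_D]$. Its eigenvalues $\widetilde E_1(\tau)\le\dots\le\widetilde E_D(\tau)$ are the numbers that the real-time method computes. Thus, for $r=2$,

$$
\widetilde E(\tau)\prec E . \tag{4}
$$

Some statements below need the stronger condition

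$$
\tau\,(W_A+W_B)<\pi . \tag{5}
$$

Adding constants to $A$ and $B$ shifts $E$ and $\widetilde E$ by the same amount. When using (5) we therefore center $A$ and $B$, so that $\rho\equiv\|A\|+\|B\|=(W_A+W_B)/2$ and $\tau\rho<\pi/2$.

### B. An interpolation identity

Let $G$ and $B$ be Hermitian and $\zeta=i\tau$. For $0\le z\le1$ define

$$
M=G-zB,\qquad Y=[G,B]=[M,B],\qquad T_z=e^{-\zeta zB/2}e^{-\zeta M}e^{-\zeta zB/2}. \tag{6}
$$

Then $T_0$ is the exact step for $G$, and $T_1$ is the step with $B$ split off. With $g(u)=e^{-\zeta uM}Be^{-\zeta(1-u)M}$, differentiation gives

$$
\frac{dT_z}{dz}=\zeta\, e^{-\zeta zB/2}\left(\int_0^1g(u)\,du-\frac{g(0)+g(1)}2\right)e^{-\zeta zB/2}.
$$

The bracket is the error of the trapezoidal rule. It equals $-\int_0^1w(u)g''(u)\,du$, where $w(u)=u(1-u)/2$ and $\int_0^1w\,du=1/12$. Since $g''=\zeta^2e^{-\zeta uM}[M,Y]e^{-\zeta(1-u)M}$, we obtain

$$
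\frac{dT_z}{dz}=-\zeta^3e^{-\zeta zB/2}\,[M,R]\,e^{-\zeta zB/2},\qquad R=\int_0^1w(u)\,e^{-\zeta uM}Ye^{-\zeta(1-u)M}du. \tag{7}
$$

We also need the elementary formula

$$
[e^{-\zeta X},M]=-\zeta\int_0^1e^{-\zeta vX}[X,M]e^{-\zeta(1-v)X}dv . \tag{8}
$$

## III. ERROR IN THE TRACE

**Theorem 1.** *Let $\Gamma=\sum_{j<l}\|[H_j,H_l]\|_E$. For every $r$, every $\tau>0$ and every positive integer $m$, with $t=m\tau$,*

$$
\left|\mathrm{Tr}\,\widetilde U(\tau)^m-\mathrm{Tr}\,e^{-itH}\right|\le\frac{t^2\tau^2}{24}\,\Gamma^2 . \tag{9}
$$

*If all $H_j$ are positive semidefinite, the same bound holds in imaginary time, that is, with $i\tau$ and $it$ replaced by $\tau$ and $t$ in the exponentials.*

In particular, any two Hermitian matrices satisfy

$$
\left|\mathrm{Tr}\,e^{iA}e^{iB}-\mathrm{Tr}\,e^{i(A+B)}\right|\le\tfrac1{24}\|[A,B]\|_E^2 .
$$

We show in Section IV B that the constant $1/24$ cannot be lowered.

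*Proof.* We split off one term at a time. For $k=1,\dots,r-1$ take $B=H_k$ and $G=H_k+\dots+H_r$ in (6), and put

$$
U_{k,z}=e^{-\zeta H_1/2}\cdots e^{-\zeta H_{k-1}/2}\,T_z\,e^{-\zeta H_{k-1}/2}\cdots e^{-\zeta H_1/2}.
$$

These paths join end to end and lead from $U_{1,0}=e^{-\zeta H}$ to $U_{r-1,1}=\widetilde U(\tau)$. By (7) and cyclicity of the trace,

$$
\frac{d}{dz}\mathrm{Tr}\,U_{k,z}^m=-m\zeta^3\,\mathrm{Tr}\,P[M,R]=-m\zeta^3\,\mathrm{Tr}\,[P,M]R . \tag{10}
$$

Here $P$ is a product of $m-1$ factors $e^{-\zeta M}$, $2m$ factors $e^{-\zeta zH_k/2}$, and $2m$ factors $e^{-\zeta H_j/2}$ for each $j<k$.

Let $\Gamma_j=\sum_{l>j}\|[H_j,H_l]\|_E$. Because $M=(1-z)H_k+\sum_{l>k}H_l$, we have $\|[H_j,M]\|_E\le\Gamma_j$ for all $j\le k$. All exponentials have norm at most one. The Leibniz rule and (8) therefore give

$$
\|[P,M]\|_E\le m\tau\Big(z\Gamma_k+\sum_{j<k}\Gamma_j\Big),\qquad \|R\|_E\le\frac{\Gamma_k}{12}.
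$$

We apply the Cauchy–Schwarz inequality to (10), integrate over $z$ and sum over $k$. The total error is at most

$$
\frac{m^2\tau^4}{12}\sum_k\Gamma_k\Big(\frac{\Gamma_k}2+\sum_{j<k}\Gamma_j\Big)=\frac{m^2\tau^4}{24}\,\Gamma^2 .
$$

In imaginary time we put $\zeta=\tau$. If all $H_j\ge0$, then $M\ge0$ and the exponentials are again contractions, so the same argument applies. ∎

The real-time method estimates $D^{-1}\mathrm{Tr}\,e^{-itH}$ by averaging $\langle\psi|\widetilde U^m\psi\rangle$ over $S$ independent, uniformly distributed unit vectors. By Ref. [2] the variance of this average is at most $1/[S(D+1)]$. Its full mean square error is thus at most

$$
\frac1{S(D+1)}+\left(\frac{t^2\tau^2\Gamma^2}{24D}\right)^2 . \tag{11}
$$

## IV. ERROR IN THE EIGENVALUES

In this section and the next, $H=A+B$. Theorems 2 and 3 are proved in Appendix A.

### A. Individual eigenvalues

**Theorem 2.** *Assume $\tau W<2\pi$, and let*

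$$
\kappa=\min\big\{\|[A,[A,B]]\|,\ \|[B,[B,A]]\|\big\}.
$$

*Then for every $n$,*

$$
|\widetilde E_n(\tau)-E_n|\le C(\tau W)\,\tau^2\kappa,\qquad C(x)=\frac1{24}+\frac{x^2}{80\sin(x/2)} . \tag{12}
$$

The sum of the two double commutators in (1) is thus replaced by the smaller one. The function $C$ is increasing, with $C(0)=1/24$ and $C(\pi)<1/6$. Only the width of $H$ is restricted, so $A$ and $B$ themselves may be arbitrarily large.

By (4) and (12), the free energy calculated from the $\widetilde E_n$ exceeds the exact one by an amount between $0$ and $C(\tau W)\tau^2\kappa$, at every positive temperature.

### B. The distribution

We measure the error in the distribution by the Zolotarev distance of order two,

$$
\Delta=\sup_{|f''|\le1}\Big|\sum_nf(E_n)-\sum_nf(\widetilde E_n)\Big| .
$$

Put $\eta(x)=\sum_n(E_n-x)_+-\sum_n(\widetilde E_n-x)_+$. By (4), $\eta$ is nonnegative and vanishes outside $[E_1,E_D]$. Taylor's formula gives

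$$
\sum_nf(E_n)-\sum_nf(\widetilde E_n)=\int f''\eta\,dx,\qquad \Delta=\int\eta\,dx=\frac12\sum_n\big(E_n^2-\widetilde E_n^2\big). \tag{13}
$$

Hence $2\Delta/D$ is the variance that the normalized density of states loses because of the time step.

**Theorem 3.** *If $\tau W<2\pi$, then*

$$
\Delta\le\frac{\tau^2}{24}\,\frac{\|[A,B]\|_E^2}{\operatorname{sinc}(\tau W/2)} . \tag{14}
$$

*If $\tau(W_A+W_B)<\pi$, then also*

$$
\Delta\ge\frac{\tau^2}{24}\,\|[A,B]\|_E^2\,\cos\frac{\tau(W_A+W_B)}2 . \tag{15}
$$

These bounds determine the error for each individual Hamiltonian. Under (5) there are no accidental cancellations: the computed spectrum is exact only if $A$ and $B$ commute.

Applying (13) to $f(x)=e^{-itx}$ gives

$$
\mathrm{Tr}\,\widetilde U^m-\mathrm{Tr}\,e^{-itH}=t^2\int e^{-itx}\eta(x)\,dx .
$$

For fixed $m$ and $\tau\to0$, Theorem 3 then shows that the ratio of the two sides of (9) tends to one for every noncommuting pair.

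## V. REDUCING THE TIME STEP

In view of (4), we say that the step $\tau/q$ improves on the step $\tau$ if

$$
\widetilde E(\tau)\prec\widetilde E(\tau/q). \tag{16}
$$

If so, the smaller step gives a ground-state energy that is at least as accurate, and likewise for the partition function at every temperature. In imaginary time the majorizations are reversed, and the counterpart of (16) holds for every real $q>1$ [12].

**Theorem 4.** *Let $q>1$ and $D\ge2$.*

*(i) If $q$ is an integer, (16) holds whenever $\tau W<2\pi$.*

*(ii) If $q\ge D-1$, (16) holds whenever $\tau(W_A+W_B)<\pi$.*

*(iii) If $q<D-1$ is not an integer, there are real symmetric $D\times D$ matrices $A$ and $B$, with $\tau(W_A+W_B)$ as small as desired, such that*

$$
E_1\le\widetilde E_1(\tau)<\widetilde E_1(\tau/q).
$$

Part (i) is a quick consequence of Lemma 1. The substance lies in (ii) and (iii), which are proved in Appendices B and C.

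For a large matrix, halving the step is therefore always safe below the Nyquist limit. Dividing it by $3/2$ or by $5/2$ can make the ground-state energy strictly worse, even when the step is arbitrarily small compared with the inverse widths of $A$ and $B$.

## VI. EXAMPLES

### A. A single spin

Let $A=\omega\sigma^z/2$ and $B=\epsilon\sigma^x$, with $0<\tau\omega<2\pi$. The upper levels satisfy

$$
E_2^2=\omega^2/4+\epsilon^2,\qquad \cos\tau\widetilde E_2=\cos(\tau\omega/2)\cos\tau\epsilon .
$$

For small $\epsilon$ we have $\kappa=2\epsilon^2\omega$. Expanding in $\epsilon$ gives

$$
\lim_{\epsilon\to0}\frac{E_2-\widetilde E_2}{\tau^2\kappa}=\frac1{2x^2}-\frac{\cot(x/2)}{4x},\qquad x=\tau\omega .
$$

The right-hand side tends to $1/24$ as $x\to0$ and has a simple pole at $x=2\pi$. So the value $C(0)$, the range (3) and the order of the pole in (12) are all optimal.

Without a restriction on $W$, a small $\kappa$ gives no control at all. Take an integer spin $j$, with $\tau=2\pi$, $A=S^z$ and $B=S^x/(2j)$. Then $\kappa\le1/(4j)$, and all eigenvalues of $e^{-i\tau H}$ lie within $\pi/(4j)$ of $1$. Yet $\widetilde U=e^{-i\pi S^x/j}$ has the eigenvalue $-1$.

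The majorization (4) is special to two terms. For $H_2=\sigma^z$, $H_3=\sigma^x$ and $H_1=-H_2-H_3$ we have $H=0$. However, $\widetilde U\ne1$ for small $\tau$, because $\cos^2\tau\neq\cos(\sqrt2\,\tau)$.

### B. A particle on a lattice

Let $A$ be minus the nearest-neighbor Laplacian on a periodic $d$-dimensional grid of spacing $a$. Let $B$ be a potential with $|V_x-V_y|\le ga$ for neighboring sites. The matrix $[B,[B,A]]$ has elements $(V_x-V_y)^2A_{xy}$, so $\kappa\le2dg^2$. For $\tau W\le\pi$, Theorem 2 gives

$$
\max_n|\widetilde E_n-E_n|\le\tfrac13\,d\,g^2\tau^2 . \tag{17}
$$

The constant does not depend on the mesh or the volume, and no second derivative of $V$ enters. For weak disorder the bound is quadratic in the strength of the potential, whereas (1) is linear.

For comparison, take $V_x=(-1)^xga/2$ on a ring of even length. The hopping term anticommutes with $V$, which gives $\|[A,[A,B]]\|=8g/a^3$. Let $a\to0$ with $\tau$ of order $a^2$. The eigenvalue bound obtained from (1) is then of order $ga$, the size of the potential itself. The bound (17) is of order $g^2a^4$.

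### C. Spin chains

For spin models the Euclidean norms follow by counting Pauli strings. For the open chains of $L$ spins studied in Ref. [2], split by spin component,

$$
D^{-1}\|[A,B]\|_E^2=\begin{cases}8J^4(L-2)&\text{XY model in zero field},\\ 8J^2h^2(L-1)&\text{Ising model in a transverse field}.\end{cases}
$$

Under (5), the variance of the computed density of states is therefore too small by $\frac23\tau^2J^4(L-2)$ and $\frac23\tau^2J^2h^2(L-1)$ respectively, up to the factors in (14) and (15).

For the isotropic Heisenberg chain in zero field, split into three components, $\Gamma^2=72J^4(L-2)D$. The bias in (11) is then at most $3J^4(L-2)t^2\tau^2$, for any step.

## VII. CONCLUSIONS

The spectrum of the symmetric product formula obeys error bounds of a different kind from those for the wave function. The error in the trace is quadratic in the first-order commutators, for any splitting and any step. For two terms below the Nyquist limit, one double commutator controls all eigenvalues. Under (5) the error in the distribution is known from above and from below, and the step ratios that always improve it are exactly the integers and the numbers $q\ge D-1$.

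These results have limits. The bound (9) grows as $t^2$, so at long times the bounds derived from (1) or (12), which grow as $t$, are better. For a system of $L$ spins, conditions (3) and (5) require $\tau=O(1/L)$. We do not claim that (5) is the widest range in which Theorem 4(ii), or a lower bound like (15), holds.

## APPENDIX A: EIGENVALUE BOUNDS

We use (6) with $G=H$, so that $Y=[A,B]$, and put $c=\operatorname{sinc}(\tau W/2)>0$. For $x,y\in[E_1,E_D]$,

$$
|e^{-i\tau x}-e^{-i\tau y}|\ge c\,\tau|x-y| . \tag{A1}
$$

The matrix $T_z$ is the product formula for the splitting $H=M+zB$. By Section II A its eigenvalues are $e^{-i\tau e_n(z)}$ with $e_n(z)\in[E_1,E_D]$. We choose these and the orthonormal eigenvectors $v_n(z)$ analytic in $z$ [16]. Up to ordering, $e(0)=E$ and $e(1)=\widetilde E$.

For $0\le u\le1$ define

$$
\psi_{n,u}=e^{-i\tau(1-u)M}e^{-i\tau zB/2}v_n,\qquad T_{z,u}=e^{-i\tau(1-u)M}e^{-i\tau zB}e^{-i\tau uM}.
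$$

The $\psi_{n,u}$ form an orthonormal basis, and $T_{z,u}\psi_{n,u}=e^{-i\tau e_n}\psi_{n,u}$. Moreover,

$$
\langle v_n|e^{-i\tau zB/2}e^{-i\tau uM}=e^{-i\tau e_n}\langle\psi_{n,u}| .
$$

Taking the expectation of (7) in $v_n$ therefore yields the exact formula

$$
\frac{de_n}{dz}=-\tau^2\int_0^1w(u)\,\langle\psi_{n,u}|[M,Y]\psi_{n,u}\rangle\,du . \tag{A2}
$$

### 1. Proof of Theorem 2

By symmetry we may assume $\kappa=\|[B,Y]\|$. We have $[M,Y]=[H,Y]-z[B,Y]$. The expectation of $[H,Y]$ vanishes in an eigenstate of $H$, and we show that $\psi_{n,u}$ is nearly such a state.

Write

$$
T_{z,u}=\big(e^{-i\tau(1-u)M}e^{-i\tau(1-u)zB}\big)\big(e^{-i\tau uzB}e^{-i\tau uM}\big).
$$

To each bracket we apply the first-order bound $\|e^{-iX}e^{-iX'}-e^{-i(X+X')}\|\le\frac12\|[X,X']\|$, valid for Hermitian $X$ and $X'$ [3]. This gives

$$
\|T_{z,u}-e^{-i\tau H}\|\le\tfrac12\tau^2z\|Y\|\,p(u),\qquad p(u)=u^2+(1-u)^2 .
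$$

The same quantity bounds $\|(e^{-i\tau H}-e^{-i\tau e_n})\psi_{n,u}\|$. Expanding $\psi_{n,u}$ in eigenvectors of $H$ and using (A1), we find

$$
\|(H-e_n)\psi_{n,u}\|\le\frac{\tau z\|Y\|\,p(u)}{2c}.
$$

Since $[H,Y]=[H-e_n,Y]$, it follows that

$$
|\langle\psi_{n,u}|[H,Y]\psi_{n,u}\rangle|\le\frac{\tau z\|Y\|^2p(u)}{c}.
$$

We insert this in (A2), use $\int_0^1wp\,du=1/20$, and integrate over $z$:

$$
|e_n(1)-e_n(0)|\le\frac{\tau^2\kappa}{24}+\frac{\tau^3\|Y\|^2}{40c}. \tag{A3}
$$

It remains to eliminate $\|Y\|$, for which we use the argument of Landau's inequality. The function $F(x)=e^{ixB}He^{-ixB}$ satisfies

$$
\|F'(0)\|=\|Y\|,\qquad \|F''(x)\|=\kappa,\qquad \|F(x)-F(-x)\|\le W .
$$

Taylor's formula gives $2x\|Y\|\le W+x^2\kappa$ for all $x>0$. Hence $\|Y\|^2\le W\kappa$, and the right-hand side of (A3) is at most $C(\tau W)\tau^2\kappa$. Sorting two real sequences does not increase their largest termwise difference, so (12) follows. ∎

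### 2. Proof of the upper bound (14)

Let $K_{z,u}=\sum_ne_n|\psi_{n,u}\rangle\langle\psi_{n,u}|$. By (13) and (A2),

$$
\Delta=-\int_0^1\sum_ne_n\frac{de_n}{dz}\,dz=\tau^2\int_0^1dz\int_0^1du\;w(u)\,\mathrm{Tr}\,[K_{z,u},M]Y .
$$

In the basis $\psi_{n,u}$ both $K_{z,u}$ and $T_{z,u}$ are diagonal. Comparing matrix elements by means of (A1), and then using (8), we get

$$
\|[K_{z,u},M]\|_E\le\frac{\|[T_{z,u},M]\|_E}{c\tau}=\frac{\|[e^{-i\tau zB},M]\|_E}{c\tau}\le\frac{z\|Y\|_E}{c}.
$$

The Cauchy–Schwarz inequality now gives $\Delta\le\tau^2\|Y\|_E^2/(24c)$. ∎

### 3. Proof of the lower bound (15)

We center $A$ and $B$ and take $m=1$ in (10), so that $P=e^{-i\tau zB}$. Using (8) and $Y^\dagger=-Y$, we find

$$
\mathrm{Tr}\,\widetilde U-\mathrm{Tr}\,e^{-i\tau H}=\tau^4\int_0^1z\,dz\int_0^1w(u)\,du\int_0^1dv\;\mathrm{Tr}\,Y^\dagger V_1YV_2, \tag{A4}
$$

where $V_1=e^{-i\tau z(1-v)B}e^{-i\tau uM}$ and $V_2=e^{-i\tau(1-u)M}e^{-i\tau zvB}$.

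Regard the matrices as a real Euclidean space with inner product $\mathrm{Re}\,\mathrm{Tr}\,X^\dagger X'$. Switching on the four exponentials one after another moves $Y$ to $V_1YV_2$ along the sphere of radius $\|Y\|_E$. Since $M=A+(1-z)B$, the angle covered is at most $\tau(z\|B\|+\|M\|)\le\tau\rho$. Therefore

$$
\mathrm{Re}\,\mathrm{Tr}\,Y^\dagger V_1YV_2\ge\|Y\|_E^2\cos\tau\rho .
$$

The real part of the right-hand side of (A4) is thus at least $\frac1{24}\tau^4\|Y\|_E^2\cos\tau\rho$. By (13), the real part of the left-hand side is $\tau^2\int\eta(x)\cos\tau x\,dx\le\tau^2\Delta$. ∎

## APPENDIX B: COMPARISON OF TWO TIME STEPS

Here we prove Theorem 4. Parts (ii) and (iii) rest on the real symmetric $D\times D$ matrix

$$
Q_{jl}=\frac{\sin q(x_j-x_l)}{q\sin(x_j-x_l)},
$$

where $Q_{jl}=1$ if $x_j=x_l$. The following lemma is proved in Appendix C.

**Lemma 2.** *(a) If $q>D-1$ and all $|x_j|<\pi/(4q)$, then $Q$ is positive semidefinite.*

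*(b) If $1<q<D-1$ is not an integer and $x_j=(j-1)\delta$, then $Q$ has a negative eigenvalue for all sufficiently small $\delta>0$.*

Put $\sigma=\tau/q$, $a=e^{-i\sigma A}$ and $b=e^{-i\sigma B}$. Write $ab=e^{-i\sigma K}$, where $K$ is Hermitian with eigenvalues $\widetilde E(\sigma)$.

For (i) and (ii) it suffices to join $1$ to $e^{-i\tau A}e^{-i\tau B}$ by a path to which Lemma 1 applies with $\lambda=\widetilde E(\sigma)$. The vector supplied by that lemma has entries in $[E_1,E_D]$. By (3) it must then equal $\widetilde E(\tau)$ up to ordering.

*Proof of (i).* For integer $q$,

$$
a^qb^q=\big[a^{q-1}(ab)a^{-(q-1)}\big]\cdots\big[a(ab)a^{-1}\big]\,(ab).
$$

Each factor is $e^{-i\sigma K'}$ with $K'$ unitarily equivalent to $K$. Switching the factors on from right to left, each during an interval of length $1/q$, gives the required path.

*Proof of (ii).* By (i) we may assume $q>D-1$. We raise a geodesic to the power $q$ and control its velocity by a Schur product, adapting a device used for positive matrices in Ref. [17].

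Center $A$ and $B$, so that $\|K\|\le\|H\|\le\rho$. The path

$$
X(s)=e^{-i\sigma sK}b^{-1}=e^{i\sigma(1-s)K}a
$$

leads from $b^{-1}$ to $a$. Lemma 1, applied to these two expressions, bounds the moduli of its eigenphases by $\sigma(\|B\|+s\|K\|)$ and by $\sigma(\|A\|+(1-s)\|K\|)$. The mean of the two bounds is at most $\sigma\rho<\pi/(2q)$. The eigenvalues of $X(s)$ can thus be written as $e^{2ix_j}$ with $|x_j|<\pi/(4q)$.

With the principal power, the path $U(s)=X(s)^qe^{-i\tau B}$ is analytic and leads from $1$ to $e^{-i\tau A}e^{-i\tau B}$. In an eigenbasis of $X(s)$, the divided-difference formula for the derivative of a matrix function reads

$$
\big((X^q)'\big)_{jl}=\frac{e^{2iqx_j}-e^{2iqx_l}}{e^{2ix_j}-e^{2ix_l}}\,X'_{jl},\qquad X'=-i\sigma KX .
$$

Consequently,

$$
(iU'U^\dagger)_{jl}=\tau\,e^{i(q-1)x_j}\,Q_{jl}K_{jl}\,e^{-i(q-1)x_l}.
$$

By Lemma 2(a), $Q$ is positive semidefinite with unit diagonal. The eigenvalues of the entrywise product of such a matrix with a Hermitian matrix $K$ are majorized by those of $K$ [18]. Hence Lemma 1 applies.

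*Proof of (iii).* Choose the $x_j$ as in Lemma 2(b), and set

$$
B=\frac2\sigma\,\mathrm{diag}(x_j),\qquad A=-B+\epsilon N,\qquad N_{jl}=\frac1{\operatorname{sinc}(x_j-x_l)} .
$$

Expanding the product formula with step $\theta$ to first order in $\epsilon$ gives

$$
\widetilde U(\theta)=1-i\epsilon\int_{-\theta/2}^{\theta/2}e^{isB}Ne^{-isB}ds+O(\epsilon^2).
$$

It follows that

$$
\widetilde H(\theta)_{jl}=\epsilon N_{jl}\operatorname{sinc}\big(\theta(x_j-x_l)/\sigma\big)+O(\epsilon^2).
$$

For $\theta=\sigma$ the leading term is $\epsilon$ times the matrix of ones, whose lowest eigenvalue is zero. For $\theta=\tau$ it is $\epsilon Q$, whose lowest eigenvalue is negative. Thus $\widetilde E_1(\tau)<\widetilde E_1(\sigma)$ for small $\epsilon>0$, while $E_1\le\widetilde E_1(\tau)$ by (4). Finally, $\tau(W_A+W_B)=4q(D-1)\delta+O(\epsilon)$ can be made arbitrarily small. ∎

## APPENDIX C: POSITIVITY OF THE MATRIX Q

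A set of exponents consisting of the integers and a half-line also occurs in the FitzGerald–Horn theorem on entrywise powers [19]. The hyperbolic analogue of $Q$, the Loewner matrix of a power, was analyzed by counting zeros in Ref. [20]. We adapt that idea in part (a).

*Proof of Lemma 2(a).* By continuity we may take the $x_j$ distinct. We first show that $Q$ is nonsingular. Suppose $Q\gamma=0$ for a real vector $\gamma$, and define

$$
g(x)=\sum_j\gamma_j\sin q(x-x_j)\prod_{l\ne j}\sin(x-x_l).
$$

On $I=(-\pi/(4q),\pi/(4q))$ this is the product of the analytic functions

$$
\prod_l\sin(x-x_l)\qquad\text{and}\qquad\sum_j\gamma_j\frac{\sin q(x-x_j)}{\sin(x-x_j)} .
$$

Both vanish at every $x_l$. So $g$ has at least $2D$ zeros in $I$, counted with multiplicity.

On the other hand, $g$ is a combination of sines and cosines with the $D$ frequencies

$$
\omega=q-D+1,\ q-D+3,\ \dots,\ q+D-1,
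$$

all of which lie in $(0,2q)$. It is therefore annihilated by $\prod_\omega(d^2/dx^2+\omega^2)$. For each frequency, $y=\cos\omega x$ is positive on $I$, and

$$
f''+\omega^2f=y^{-1}\big(y^2(f/y)'\big)' .
$$

The annihilating operator is thus a chain of $2D$ differentiations, interspersed with multiplications by nonvanishing functions.

If $g\not\equiv0$, then after at most $2D-1$ differentiations the chain produces a nonzero constant. By Rolle's theorem each differentiation removes at most one zero. Then $g$ has at most $2D-1$ zeros, a contradiction. Hence $g\equiv0$.

Now $g$ is the imaginary part of

$$
\sum_j\gamma_je^{iq(x-x_j)}\prod_{l\ne j}\sin(x-x_l).
$$

This function contains only positive frequencies, so it also vanishes identically. Setting $x=x_j$ gives $\gamma_j=0$. Thus $Q$ is nonsingular.

To determine its sign, choose an integer $q'>q$. First scale the $x_j$ continuously into $(-\pi/(4q'),\pi/(4q'))$, and then raise $q$ to $q'$. The matrix stays nonsingular throughout. At the end it is positive semidefinite, because

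$$
\frac{\sin q'x}{\sin x}=\sum_{k=0}^{q'-1}e^{i(q'-1-2k)x}.
$$

It was therefore positive definite all along. ∎

*Proof of Lemma 2(b).* For a polynomial $p$, the sum $\sum_{y=0}^{q-1}p(y)$ is a polynomial in the positive integer $q$. Let $\Lambda_q(p)$ denote the value of this polynomial at real $q$. The function

$$
\phi(x)=\frac{e^{2iqx}-1}{e^{2ix}-1}=e^{i(q-1)x}\,\frac{\sin qx}{\sin x}
$$

satisfies $\phi^{(k)}(0)=(2i)^k\Lambda_q(y^k)$. Indeed, both sides are polynomials in $q$ that agree on the positive integers.

Let $n=\lfloor q\rfloor+1$, so that $n+1\le D$. Suppose that $Q$ is positive semidefinite along a sequence $\delta\to0$. Then so is $[\phi((j-l)\delta)]_{j,l=0}^n$, which is unitarily equivalent to a principal submatrix of $qQ$.

Apply to this matrix the congruence whose $k$th row is the $k$th forward difference divided by $(2i\delta)^k$. Letting $\delta\to0$ shows that $[\Lambda_q(y^{k+k'})]_{k,k'=0}^n$ is positive semidefinite. Hence $\Lambda_q(p^2)\ge0$ for every real polynomial $p$ of degree at most $n$.

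Now let $t_n$ be the discrete Chebyshev polynomial, that is, $n!$ times the $n$th forward difference in $y$ of $\binom yn\binom{y-q}n$. It has degree $n$. For integers $q>n$ it satisfies [21]

$$
\Lambda_q(t_n^2)=\frac{q\,(q^2-1^2)(q^2-2^2)\cdots(q^2-n^2)}{2n+1}.
$$

For fixed $n$ both sides are polynomials in $q$, so the identity holds for all real $q$. For $n-1<q<n$ exactly one factor is negative. This contradicts $\Lambda_q(t_n^2)\ge0$. ∎

## REFERENCES

[1] R. Alben, M. Blume, H. Krakauer, and L. Schwartz, Phys. Rev. B **12**, 4090 (1975).

[2] A. Hams and H. De Raedt, Phys. Rev. E **62**, 4365 (2000).

[3] M. Suzuki, J. Math. Phys. **26**, 601 (1985).

[4] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe, and S. Zhu, Phys. Rev. X **11**, 011020 (2021).

[5] Q. Zhao, Y. Zhou, A. F. Shaw, T. Li, and A. M. Childs, Phys. Rev. Lett. **129**, 270502 (2022).

[6] Z. Liu, Z.-Y. Wei, M. Foss-Feig, A. V. Gorshkov, and A. M. Childs, arXiv:2610.03672.

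[7] M. Takahashi and M. Imada, J. Phys. Soc. Jpn. **53**, 3765 (1984).

[8] S. Blanes, F. Casas, and J. Ros, SIAM J. Sci. Comput. **21**, 711 (1999).

[9] C. Yi and E. Crosson, npj Quantum Inf. **8**, 37 (2022).

[10] K. Hejazi, J. Soni, M. Shokrian Zini, and J. M. Arrazola, arXiv:2412.16811.

[11] M. E. S. Morales, P. C. S. Costa, G. Pantaleoni, D. K. Burgarth, Y. R. Sanders, and D. W. Berry, arXiv:2210.15817.

[12] H. Araki, Lett. Math. Phys. **19**, 167 (1990).

[13] A. A. Nudel'man and P. A. Shvartsman, Usp. Mat. Nauk **13**(6), 111 (1958).

[14] A. M. Childs, J. Preskill, and J. Renes, J. Mod. Opt. **47**, 155 (2000).

[15] J. Antezana, G. Larotonda, and A. Varela, Commun. Math. Phys. **328**, 481 (2014).

[16] T. Kato, *Perturbation Theory for Linear Operators* (Springer, Berlin, 1976), Chap. II.

[17] R. Bhatia, Linear Algebra Appl. **375**, 211 (2003).

[18] R. B. Bapat and V. S. Sunder, Linear Algebra Appl. **72**, 107 (1985).

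[19] C. H. FitzGerald and R. A. Horn, J. Math. Anal. Appl. **61**, 633 (1977).

[20] R. Bhatia, S. Friedland, and T. Jain, Indiana Univ. Math. J. **65**, 1251 (2016).

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence, 1975), Sec. 2.8.
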